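# Truncated Stochastic Approximation with Moving Bounds: Convergence and Rates from Fatou's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharia and Zhong (2015) derive convergence and rates of convergence for truncated stochastic approximation from one lemma on random, time dependent Lyapunov functions. We give a short, self-contained proof of that lemma. It uses Taylor's formula, the inequality $1+b\le e^b$ and Fatou's lemma, and it invokes neither the Robbins–Siegmund lemma nor the martingale convergence theorem. The printed statement of the lemma needs three corrections, each of which we justify by a counterexample. The general result on rates is proved exactly as stated.

## 1 Introduction

This paper gives a simpler proof of the main result of Sharia and Zhong (2015), referred to below as SZ. That result is their Lemma 3.1, a convergence criterion for stochastic approximation (SA) with moving truncations. Their general statement on rates, Lemma 3.9, and their statistical applications are deduced from it.

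The idea is already visible for the scalar procedure of Robbins and Monro (1951),
$$
Z_t=Z_{t-1}+\gamma_t[R(Z_{t-1})+\varepsilon_t],
$$
which searches for a root $z^0$ of $R$. Put $X_t=(Z_t-z^0)^2$. The usual assumptions give
$$
E\{1+X_t\mid\mathcal F_{t-1}\}\le(1+b_t)(1+X_{t-1}),
$$
where $b_t$ is predictable and has summable positive part. The ratios $e^{-b_t}(1+X_t)/(1+X_{t-1})$ therefore have conditional mean at most one. By Fatou's lemma, their product over a predictable set of times tends to infinity with probability zero. But if $X_t\to\infty$, the product over all times tends to infinity. If $X_t$ oscillates, so does the product over the upcrossings of some interval. Hence $X_t$ converges.

We apply this argument to the procedures of Sharia (2014),
$$
Z_t=\Phi_{U_t}\Big(Z_{t-1}+\gamma_t(Z_{t-1})\big[R_t(Z_{t-1})+\varepsilon_t(Z_{t-1})\big]\Big),
$$
in which the regression function $R_t$, the matrix step-size $\gamma_t$ and the truncation set $U_t$ are all random and vary with time.

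The proofs in Sharia (2014) and SZ rest on the lemma of Robbins and Siegmund (1971). The standard proof of that lemma rescales and compensates the process, stops it, applies Doob's convergence theorem and then removes the stopping (for recent accounts see Neri and Powell (2024) and Weissmann (2026)).

The shortest earlier route we know, and the closest to ours, is that of Lazrieva, Sharia and Toronjadze (1997; 2008, Theorem 1.1.1). They add the accumulated negative drift to $1+X_t$ and factorise the sum into a predictable increasing process and a positive local martingale. They then prove that both factors converge, the second by the martingale convergence theorem. The multiplicative treatment of $1+X_t$ should be credited to them. Upcrossings are due to Doob (1953), and their multiplicative use goes back to Dubins (1962) (see also Neveu (1975), Chapter II). Excluding an event by means of a non-negative supermartingale that explodes on it is the method of Ville (1939) (see also Shafer and Vovk (2001)).

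Our simplification is to take the upcrossings of the Lyapunov sequence itself. No decomposition or localisation is then required, and no auxiliary process has to converge. The whole probabilistic argument is about as long as a proof of Doob's theorem for non-negative supermartingales alone. The earlier routes take that theorem as an input, whereas here it is a special case.

Read literally, Lemma 3.1 of SZ is false. Remark 3.3 lists the three corrections we make, and Section 5 shows that none can be omitted. They do not affect any concrete application of the lemma in SZ. Lemma 3.9 of SZ needs no correction and appears here as Lemma 3.5.

## 2 Basic objects and notation

Fix a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$ and a point $z^0\in\mathbb R^m$. For $t\ge1$ and $z\in\mathbb R^m$ we are given random vectors $R_t(z),\varepsilon_t(z)\in\mathbb R^m$ and a random $m\times m$ matrix $\gamma_t(z)$. The fields $R_t$ and $\gamma_t$ are predictable, $\varepsilon_t(z)$ is a martingale difference for each $z$, and $R_t(z^0)=0$. Put $\Psi_t=R_t+\varepsilon_t$.

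We write $[a]^+=\max(a,0)$ and $[a]^-=\max(-a,0)$. (SZ print $\min(a,0)$ for the latter, but their proof uses $a=[a]^+-[a]^-$.) The row gradient and the Hessian of a function $h$ are $h'$ and $h''$, and $\mathbf I$ is the identity matrix.

For a closed convex set $U$, let $\Phi_U(z)$ be the point of $U$ nearest to $z$. Random closed convex sets $U_t$ are **admissible** if $\Phi_{U_t}(z)$ is $\mathcal F_t$-measurable for all $t$ and $z$, and $z^0\in U_t$ eventually. We set $U_0=\mathbb R^m$. Given admissible sets and an arbitrary $Z_0\in\mathbb R^m$, define
$$
Z_t=\Phi_{U_t}\big(Z_{t-1}+\gamma_t(Z_{t-1})\Psi_t(Z_{t-1})\big),\qquad t\ge1. \tag{2.1}
$$
As in SZ, it is assumed throughout that
$$
E\{\varepsilon_t(Z_{t-1})\mid\mathcal F_{t-1}\}=0,\qquad E\{\|\varepsilon_t(Z_{t-1})\|^2\mid\mathcal F_{t-1}\}<\infty. \tag{2.2}
$$
The error and the untruncated step are denoted by
$$
\Delta_t=Z_t-z^0,\qquad \xi_t(u)=\gamma_t(z^0+u)\Psi_t(z^0+u).
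$$

A **Lyapunov random field** is a predictable field $V_t(u)\ge0$, $t\ge0$, whose second derivatives in $u$ are continuous and bounded for each $t$ and almost every $\omega$. With it we associate
$$
\begin{aligned}
\mathcal K_t(u)={}&V_t(u)-V_{t-1}(u)+V_t'(u)\gamma_t(z^0+u)R_t(z^0+u)\\
&+\tfrac12E\Big\{\sup_z\,\xi_t(u)^TV_t''(z)\,\xi_t(u)\;\Big|\;\mathcal F_{t-1}\Big\}.
\end{aligned} \tag{2.3}
$$
The supremum is non-negative, since otherwise $V_t$ would tend to $-\infty$ along a line. So $\mathcal K_t(u)$ is well defined in $(-\infty,\infty]$. By (2.2), $\mathcal K_t(\Delta_{t-1})$ is finite.

***Convention.***

- Relations between random variables hold almost surely. "Eventually" means for all $t$ beyond a finite random index, which need not be a stopping time.
- Measurability of a field is understood jointly in $(z,\omega)$, and conditional expectations are taken with respect to regular conditional probabilities. Thus $Z_{t-1}$ may be substituted for $z$ in them, as is done in SZ.
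- An infimum over the empty set equals $1$.

## 3 Convergence and rate of convergence

We first prove the convergence lemma. The result on rates is then obtained by taking $V_t$ quadratic.

**Lemma 3.1.** *Let $Z_t$ be given by (2.1), and let $V_t$ be a Lyapunov random field such that*

**(V1)** $\;V_t(\Delta_t)\le V_t\big(\Delta_{t-1}+\xi_t(\Delta_{t-1})\big)$ *eventually;*

**(V2)** $\;\displaystyle\sum_{t=1}^\infty\frac{[\mathcal K_t(\Delta_{t-1})]^+}{1+V_{t-1}(\Delta_{t-1})}<\infty$.

*Then $V_t(\Delta_t)$ has a finite limit, and $\sum_t[\mathcal K_t(\Delta_{t-1})]^-<\infty$.*

*Moreover, the limit is zero almost surely on any event $A$ on which, for every $\epsilon\in(0,1)$,*

**(V3)** $\;\displaystyle\sum_{t=1}^\infty\ \inf_{\substack{\epsilon\le V_{t-1}(u)\le1/\epsilon\\ z^0+u\in U_{t-1}}}[\mathcal K_t(u)]^-=\infty$.

**Proof.** Put
$$
X_t=V_t(\Delta_t),\qquad Y_t=V_t\big(\Delta_{t-1}+\xi_t(\Delta_{t-1})\big),\qquad b_t=\frac{\mathcal K_t(\Delta_{t-1})}{1+X_{t-1}},
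$$
and $x_t=\log(1+X_t)\ge0$.

*Step 1: Taylor's formula.* For all $u$ and $w$,
$$
V_t(u+w)\le V_t(u)+V_t'(u)w+\tfrac12\sup_z w^TV_t''(z)w .
$$
Take $u=\Delta_{t-1}$ and $w=\xi_t(\Delta_{t-1})$. By (2.2) and (2.3), $E\{Y_t\mid\mathcal F_{t-1}\}\le X_{t-1}+\mathcal K_t(\Delta_{t-1})$, that is,
$$
E\{1+Y_t\mid\mathcal F_{t-1}\}\le(1+b_t)(1+X_{t-1}). \tag{3.1}
$$

*Step 2: Fatou's lemma.* By (3.1) and $1+b\le e^b$, the positive variables
$$
L_t=e^{-b_t}\,\frac{1+Y_t}{1+X_{t-1}}
$$
satisfy $E\{L_t\mid\mathcal F_{t-1}\}\le1$. Let $H_t$ be any predictable process with values in $\{0,1\}$. Successive conditioning gives $E\prod_{t\le n}L_t^{H_t}\le1$, so $\liminf_n\prod_{t\le n}L_t^{H_t}<\infty$ by Fatou's lemma.

By (V1), $\log L_t\ge x_t-x_{t-1}+[b_t]^--[b_t]^+$ for all but finitely many $t$. By (V2), $\sum_t[b_t]^+<\infty$. Taking logarithms, we obtain
$$
\liminf_{n\to\infty}\ \sum_{t=1}^nH_t\big(x_t-x_{t-1}+[b_t]^-\big)<\infty. \tag{3.2}
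$$

*Step 3: two choices of $H$.* For $H_t\equiv1$ the increments telescope, and (3.2) gives
$$
\liminf_n x_n<\infty,\qquad \sum_t[b_t]^-<\infty. \tag{3.3}
$$
Next fix rationals $0<p<q$. Starting from $H_0=0$, let
$$
H_t=\begin{cases}1&\text{if }x_{t-1}<p,\\ 0&\text{if }x_{t-1}>q,\\ H_{t-1}&\text{otherwise.}\end{cases}
$$
On the event $\{\liminf x_t<p<q<\limsup x_t\}$, the times with $H_t=1$ form infinitely many finite runs. The increments $x_t-x_{t-1}$ add up to more than $q-p$ over each complete run. Since $x_t\ge0$, they add up to at least $-p$ over any initial part of a run. Thus the sum in (3.2) tends to infinity on this event, which must therefore be null.

There are countably many pairs $p,q$, so $x_t$ has a limit, and this limit is finite by (3.3). Hence $X_t$ converges and is bounded, and
$$
\sum_t[\mathcal K_t(\Delta_{t-1})]^-=\sum_t(1+X_{t-1})[b_t]^-<\infty. \tag{3.4}
$$

*Step 4: the value of the limit.* Consider a path with $\lim X_t>0$. For some rational $\epsilon\in(0,1)$ we have $\epsilon\le V_{t-1}(\Delta_{t-1})\le1/\epsilon$ for all large $t$. Also $z^0+\Delta_{t-1}=Z_{t-1}\in U_{t-1}$. So the infimum in (V3) is at most $[\mathcal K_t(\Delta_{t-1})]^-$ for large $t$, and the series in (V3) converges by (3.4). Such paths therefore meet $A$ in a null set. ∎

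**Remark 3.2.** Steps 2 and 3 apply to any finite non-negative adapted processes $X_t,Y_t$ and any real predictable process $b_t$ satisfying (3.1). They use (V1) and (V2) only path by path, after all expectations have been taken. They thus show that $X_t$ has a finite limit and $\sum_t[b_t]^-<\infty$ almost surely on the event
$$
\{X_t\le Y_t\text{ for all large }t\}\cap\Big\{\sum_t[b_t]^+<\infty\Big\}.
$$
In particular, we never take a conditional expectation of (V1). The proof in SZ does so, and Example 5.4 shows that the resulting inequality can fail.

**Remark 3.3.** Apart from the sign of $[a]^-$, Lemma 3.1 differs from the printed statement in SZ in three places.

**(a)** SZ place the supremum in (2.3) outside the expectation. Their proof treats the intermediate point of Taylor's formula as $\mathcal F_{t-1}$-measurable, but that point depends on $\varepsilon_t$. With their definition the lemma fails (Example 5.1). The two definitions agree if $m=1$ or if $V_t$ is quadratic, and every concrete $V_t$ in SZ is quadratic. By Remark 3.2, our proof also covers the printed definition in every other case in which it yields (3.1).

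**(b)** SZ write $V_t(u)$ in place of $V_{t-1}(u)$ in (V3). The quantity known to converge is $V_{t-1}(\Delta_{t-1})$, and the printed condition is insufficient (Example 5.2). It does suffice if $\kappa^{-1}V_{t-1}\le V_t\le\kappa V_{t-1}$ eventually for some finite random $\kappa\ge1$, because Step 4 then applies to $V_t(\Delta_{t-1})$ as well. This includes all time independent $V$.

**(c)** SZ assume (V3) on an event $A$ of positive probability and state that the limit is zero almost surely. This has to be read as "almost surely on $A$" (Example 5.3).

**Remark 3.4.** Suppose in addition that $\liminf_t\inf_{\|u\|\ge M}V_t(u)>0$ for every $M>0$. On a path with $V_t(\Delta_t)\to0$, the inequality $\|\Delta_t\|\ge M$ can then hold only finitely often. So $Z_t\to z^0$ on $A$, which is the content of Lemma 3.5 of SZ.

**Lemma 3.5.** *Let $Z_t$ be given by (2.1). Let $C_t$ be predictable positive definite $m\times m$ matrices with extreme eigenvalues $\lambda_t^{\min}\le\lambda_t^{\max}$, and let (V1) hold for $V_t(u)=u^TC_tu$. Assume that there are predictable non-negative processes $\mathcal P_t$ and $\rho_t$ with the following properties.*

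**(R1)** *Eventually*
$$
\frac{2\Delta_{t-1}^TC_t\gamma_t(Z_{t-1})R_t(Z_{t-1})}{\lambda_t^{\max}}+\mathcal P_t\le-\rho_t\|\Delta_{t-1}\|^2,
$$
*and $\sum_t[r_t]^+<\infty$, where $r_t=(1-\rho_t)\lambda_t^{\max}/\lambda_{t-1}^{\min}-1$.*

**(R2)** *With $\mathcal D_t=E\{\|\xi_t(\Delta_{t-1})\|^2\mid\mathcal F_{t-1}\}$,*
$$
\sum_{t=1}^\infty\frac{\lambda_t^{\max}[\mathcal D_t-\mathcal P_t]^+}{1+\lambda_{t-1}^{\min}\|\Delta_{t-1}\|^2}<\infty.
$$

*Then $\Delta_t^TC_t\Delta_t$ has a finite limit.*

**Proof.** Put $w_t=\lambda_{t-1}^{\min}\|\Delta_{t-1}\|^2$, so that $w_t\le V_{t-1}(\Delta_{t-1})$. By (2.3) and (R1), eventually
$$
\begin{aligned}
\mathcal K_t(\Delta_{t-1})&\le\lambda_t^{\max}\|\Delta_{t-1}\|^2-w_t+2\Delta_{t-1}^TC_t\gamma_t(Z_{t-1})R_t(Z_{t-1})+\lambda_t^{\max}\mathcal D_t\\
&\le r_tw_t+\lambda_t^{\max}(\mathcal D_t-\mathcal P_t).
\end{aligned}
$$
The general term in (V2) is therefore eventually at most
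$$
[r_t]^++\frac{\lambda_t^{\max}[\mathcal D_t-\mathcal P_t]^+}{1+w_t}.
$$
This is summable by (R1) and (R2), so Lemma 3.1 applies. ∎

## 4 Scalar step-sizes and the classical problem

The rate results of SZ for scalar step-sizes can be derived together. Let $\gamma_t=a_t^{-1}\mathbf I$, where $a_t>0$ is predictable and non-decreasing, and write $\Delta a_t=a_t-a_{t-1}$.

**Corollary 4.1.** *Let $0<\delta\le1$, and let $c_t\ge0$ be predictable. Assume that*

**(W1)** $\;\Delta_{t-1}^TR_t(Z_{t-1})\le-\tfrac12c_t\|\Delta_{t-1}\|^2$ *eventually, and* $\sum_t[\Delta a_t-c_t]^+/a_{t-1}<\infty$;

**(W2)** $\;\sum_ta_t^{\delta-2}E\{\|\Psi_t(Z_{t-1})\|^2\mid\mathcal F_{t-1}\}<\infty$.

*Then $a_t^\delta\|\Delta_t\|^2$ has a finite limit.*

**Proof.** In Lemma 3.5 take $C_t=a_t^\delta\mathbf I$, $\mathcal P_t=0$ and $\rho_t=c_t/a_t$. Projection onto a closed convex set containing $z^0$ does not increase the distance to $z^0$, so (V1) holds. Condition (W2) gives (R2).

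If $\rho_t\ge1$, then $r_t<0$. Otherwise
$$
r_t=(1-\rho_t)\Big(\frac{a_t}{a_{t-1}}\Big)^{\delta}-1\le(1-\rho_t)\frac{a_t}{a_{t-1}}-1=\frac{\Delta a_t-c_t}{a_{t-1}}.
$$
Hence (W1) gives (R1). ∎

**Remark 4.2.** The choice $c_t=\Delta a_t$ gives Corollary 3.12 of SZ. The choice $c_t=1$ gives their Corollary 4.5 for the classical problem, in which $R_t=R$, $Z_t\to z^0$, and $u^TR(z^0+u)\le-\frac12\|u\|^2$ for small $u$.

In the classical setting, take $a_t=t^\epsilon$ for $t\ge1$, with $\frac12<\epsilon\le1$, and let the conditional moments in (W2) be bounded. Then (W2) holds whenever $\epsilon\delta<2\epsilon-1$. It follows that $t^\alpha\|\Delta_t\|^2\to0$ for every $\alpha<2\epsilon-1$.

## 5 Examples

Throughout this section $z^0=0$ and $\gamma_t=\mathbf I$.

### 5.1 Necessity of the corrections

In the next three examples $U_t=\mathbb R^m$, so (V1) holds with equality.

**Example 5.1** *(Position of the supremum).* Let $m=3$, $Z_0=0$, $R_t=0$ and $V_t(u)=V(u)=(1+\|u\|^2)^{-1/2}$. Then
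$$
\operatorname{tr}V''(z)=-3(1+\|z\|^2)^{-5/2}.
$$
Let all coordinates of all the $\varepsilon_t$ be independent. Each coordinate of $\varepsilon_t$ equals $(-1)^t$ with probability $1-2^{-t}$, and $(-1)^t(1-2^t)$ otherwise. Then $\varepsilon_t$ has mean zero and a scalar covariance matrix $\sigma_t^2\mathbf I$, so
$$
\sup_zE\{\varepsilon_t^TV''(z)\varepsilon_t\}=\sigma_t^2\sup_z\operatorname{tr}V''(z)=0.
$$
With the supremum outside the expectation, $\mathcal K_t$ vanishes and (V2) holds. However, with probability $\prod_t(1-2^{-t})^3>0$ we have $\varepsilon_t=(-1)^t(1,1,1)^T$ for all $t$. On that event $V(Z_t)$ alternates between $1/2$ and $1$.

**Example 5.2** *(The index in (V3)).* Let $m=1$, $\varepsilon_t=0$, $V_t(u)=t!\,u^2$, $s_t=(t!)^{-1/2}$ and $Z_0=1$. Define
$$
R_t(s_{t-1})=s_t-s_{t-1},\qquad R_t(u)=-u\quad\text{for }u\ne s_{t-1}.
$$
Then $Z_t=s_t$ and $\mathcal K_t(u)=V_t(u+R_t(u))-V_{t-1}(u)$. This is zero at $u=s_{t-1}$, so (V2) holds. At every other $u$ it equals $-V_t(u)/t$.

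Since $V_t(s_{t-1})=t$, the infimum of $[\mathcal K_t(u)]^-$ over $\epsilon\le V_t(u)\le1/\epsilon$ equals $\epsilon/t$ once $t>1/\epsilon$. So the printed form of (V3) holds. Nevertheless $V_t(Z_t)=1$ for all $t$.

**Example 5.3** *(The event $A$).* Let $m=1$, $\varepsilon_t=0$, $V_t(u)=u^2$ and $Z_0=1$. Take $R_t(u)=-u\mathbf 1_A$, where $A\in\mathcal F_0$ and $P(A)=1/2$. Then $\mathcal K_t(u)=-u^2\mathbf 1_A$, so (V2) holds everywhere and (V3) holds on $A$. Outside $A$ we have $Z_t=1$ for all $t$.

### 5.2 Random truncations

**Example 5.4.** Let $m=1$, $R_t=\varepsilon_t=0$ and $V_t(u)=u^2$, so that $\mathcal K_t=0$. Independently for each $t$, let $U_t=\{2^t\}$ with probability $2^{-t}$, and $U_t=\{0\}$ otherwise. By the Borel–Cantelli lemma, these sets are admissible and (V1) holds. Yet
$$
E\{V_t(\Delta_t)\mid\mathcal F_{t-1}\}=2^t,
$$
while $V_{t-1}(\Delta_{t-1})+\mathcal K_t(\Delta_{t-1})=0$ eventually. So the inequality to which SZ apply the Robbins–Siegmund lemma fails for all large $t$. Inequality (3.1), which concerns the untruncated value $Y_t$, remains valid.

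## 6 Appendix

The lemma of Robbins and Siegmund (1971) was not used above. We record that it follows from the same argument.

**Lemma 6.1.** *Let $X_t,\beta_t,\chi_t,\zeta_t$ be finite non-negative adapted processes with*
$$
E\{X_t\mid\mathcal F_{t-1}\}\le(1+\beta_{t-1})X_{t-1}+\chi_{t-1}-\zeta_{t-1},\qquad t\ge1.
$$
*Then, almost surely on $\{\sum_t(\beta_t+\chi_t)<\infty\}$, the sequence $X_t$ has a finite limit and $\sum_t\zeta_t<\infty$.*

**Proof.** Inequality (3.1) holds with $Y_t=X_t$ and
$$
b_t=\frac{\beta_{t-1}X_{t-1}+\chi_{t-1}-\zeta_{t-1}}{1+X_{t-1}}\le\beta_{t-1}+\chi_{t-1}.
$$
By Remark 3.2, on the given event $X_t$ has a finite limit and $\sum_t[b_t]^-<\infty$. Finally,
$$
\zeta_{t-1}\le(1+X_{t-1})\big(\beta_{t-1}+\chi_{t-1}+[b_t]^-\big),
$$
and the right-hand side is summable on that event. ∎

## References

Doob, J. L. (1953). *Stochastic Processes*. Wiley, New York.

Dubins, L. E. (1962). Rises and upcrossings of nonnegative martingales. *Illinois J. Math.* 6, 226–241.

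Lazrieva, N., Sharia, T. and Toronjadze, T. (1997). The Robbins–Monro type stochastic differential equations. I. Convergence of solutions. *Stochastics Stochastics Rep.* 61, 67–87.

Lazrieva, N., Sharia, T. and Toronjadze, T. (2008). Semimartingale stochastic approximation procedure and recursive estimation. *J. Math. Sci.* 153, 211–261. arXiv:0705.1794.

Neri, M. and Powell, T. (2024). A quantitative Robbins–Siegmund theorem. arXiv:2410.15986.

Neveu, J. (1975). *Discrete-Parameter Martingales*. North-Holland, Amsterdam.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22, 400–407.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.), 233–257. Academic Press, New York.

Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley, New York.

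Sharia, T. (2014). Truncated stochastic approximation with moving bounds: convergence. *Stat. Inference Stoch. Process.* 17, 163–179. arXiv:1101.0031.

Sharia, T. and Zhong, L. (2015). Rate of convergence of truncated stochastic approximation procedures with moving bounds. arXiv:1508.01902.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars, Paris.

Weissmann, S. (2026). Introduction to stochastic gradient methods. arXiv:2606.03953.
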